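\documentclass[11pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Stabilization of multidimensional rigid body]{HOW FEW TORQUES CAN STABILIZE A MULTIDIMENSIONAL RIGID BODY?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study feedback stabilization of the angular velocity of an undamped $n$-dimensional rigid body whose mass matrix is positive definite with distinct eigenvalues. For $n\ge3$, $n\neq6,7,10,11$, we prove that the least number of torques which allows stabilization by linear feedback is exactly $2\lfloor n/2\rfloor-1$. For $n=6$ this formula fails and the answer is $4$; for $n=7,10,11$ we determine the answer to within one. In contrast, two torques always suffice for a real-analytic nonlinear feedback, and for even $n\ge4$ no continuous static feedback succeeds with one.
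\end{abstract}

\maketitle

\section{Introduction}

In \cite{Sa} Sarychev studied the Euler--Frahm equation of a multidimensional rigid body ({\bf MRB}) driven by few torques. He showed that two suitably chosen torques make an asymmetric body globally controllable in any dimension $n$. He also announced that, in the absence of damping, one generic torque of arbitrarily small size is enough. Baryshnikov and Sarychev \cite{BS} developed this approach in terms of cyclic vectors for linearizations at steady states.

In the present paper we ask how far these results can be strengthened from open-loop steering to stabilization by feedback. For $n=3$ the question is classical \cite{Br,Ae,AeS,SS,OS}, and the strengthening costs nothing: Aeyels and Szafranski \cite{AeS} proved that one torque and a \emph{linear} feedback bring an asymmetric body to rest. We know of no earlier answer for $n\ge4$. The related problem of damping few modes of a conservative quadratic system is treated in \cite{BBCL}, for generic nonlinearities and with stationary measures as the goal.

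The obstacle is the large set of steady states which, as \cite{Sa} points out, appears for $n\ge4$. There they serve as a tool for building Lie extensions. Here each of them is a motion which the feedback has to notice. Simultaneous rotations in principal planes show at once that a linear feedback needs $\lfloor n/2\rfloor$ torques. We prove that the `exotic' steady states, classified by Izosimov \cite{Iz}, nearly double this number, and we construct torques which attain the resulting bound for all $n\ne7,10,11$.

The core of the lower bound is a statement of linear algebra, proved by Morse theory: for $m\neq3,5$, every subspace of $so(2m)$ of codimension less than $2m-1$ contains a complex structure. The construction uses forces applied at a single point of the body; for odd $n$ its justification relies on Manakov's Lax pair \cite{Ma}.

We also examine nonlinear feedback. The number of torques still grows like $n$ if the feedback is odd or never adds energy. Without such restrictions it drops to at most two.

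\section{Euler--Frahm equation and its steady states}\label{sec:ef}

Throughout, $n\ge3$, $m=\lfloor n/2\rfloor$, and the mass matrix $C$ satisfies the standing assumption of \cite{Sa}. In a suitable orthonormal basis this means
\[ C=\diag(I_1,\dots,I_n),\qquad 0<I_1<\dots<I_n. \]
An angular velocity $\Omega\in so(n)$ has momentum $M=\mathcal I_C\Omega=C\Omega+\Omega C$. Free motion obeys $\dot M=[M,\Omega]=[C,\Omega^2]$, that is,
\begin{equation}\label{free}
\dot\Omega=Q(\Omega),\qquad Q(\Omega)_{ij}=T_{ij}(\Omega^2)_{ij},\qquad T_{ij}=\frac{I_i-I_j}{I_i+I_j}.
\end{equation}
Put $(X,Y)=-\frac12\tr XY$ and $\langle X,Y\rangle=(\mathcal I_CX,Y)$. The energy $\langle\Omega,\Omega\rangle$ is a positive definite first integral of (\ref{free}), so \emph{free trajectories} are defined and bounded on all of $\R$.

A \emph{steady state} is a zero of $Q$, i.e.\ a matrix $X\in so(n)$ with diagonal square. Such an $X$ preserves the eigenspaces of $X^2$, which are coordinate subspaces. On each of them it is zero or a multiple of a \emph{complex structure} \cite{Iz}, by which we mean an element of
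\[ \mathcal J_{2k}=\{J\in so(2k):J^2=-\Id\}. \]
This is a closed manifold of dimension $k(k-1)$. Its two components are distinguished by the sign of the Pfaffian. In particular $\mathcal J_4$ consists of two round spheres, one in each of the ideals $so(3)_\pm$ of $so(4)$.

We write $\Theta_k=e_{2k-1}e_{2k}^T-e_{2k}e_{2k-1}^T$.

\section{Stabilization of rotating MRB: problem setting and main results}

Consider the undamped controlled equation of \cite{Sa}:
\begin{equation}\label{crot}
\dot\Omega=Q(\Omega)+\sum_{i=1}^rG^iu_i,\qquad G^i\in so(n).
\end{equation}
A \emph{feedback} is a continuous map $u:so(n)\to\R^r$ with $u(0)=0$. It \emph{stabilizes} (\ref{crot}) if it makes the origin locally asymptotically stable, and \emph{globally stabilizes} it if, in addition, all trajectories tend to the origin. It is \emph{dissipative} if it never adds energy: $\sum_iu_i(\Omega)\langle G^i,\Omega\rangle\le0$ for all $\Omega$. Set
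\[ \rho(n)=\begin{cases}2m-1,& m\ne3,5,\\ 2m-2,& m=3,5.\end{cases} \]

Our first result is the lower bound.

\begin{theorem}\label{lower}
Let $r<\rho(n)$. For any directions $G^i$ and any feedback which is linear or dissipative, the closed-loop system has a line of equilibria through the origin. In particular the feedback does not stabilize (\ref{crot}). $\Box$
\end{theorem}

The second result is a construction.

\begin{theorem}\label{upper}
Let $r=2m-1$, or let $n=6$ and $r=4$. There are directions $G^1,\dots,G^r$ for which the linear dissipative feedback $u_i=-\langle G^i,\Omega\rangle$ globally stabilizes (\ref{crot}). So does the bounded feedback $u_i=-b\tanh\langle G^i,\Omega\rangle$, for any $b>0$. $\Box$
\end{theorem}

\begin{corollary}
For $n\ne6,7,10,11$ the least number of torques which allows stabilization by linear feedback is $2\lfloor n/2\rfloor-1$. It is $4$ for $n=6$, it is $4$ or $5$ for $n=7$, and it is $8$ or $9$ for $n=10,11$. The same statements hold for dissipative feedback. $\Box$
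\end{corollary}

We now pass to wider classes of feedback. Almost the same bound holds for any feedback which reacts oppositely to opposite rotations. Let $\alpha(m)$ be the number of ones in the binary expansion of $m$.

\begin{theorem}\label{odd}
If $r<2m-\alpha(m)$, then no feedback with $u(-\Omega)=-u(\Omega)$ stabilizes (\ref{crot}). $\Box$
\end{theorem}

By Theorem~\ref{upper} this is sharp when $m$ is a power of two. For unrestricted feedback a bound independent of $n$ reappears.

\begin{theorem}\label{two}
(i) For every $n\ge3$ there are directions $G^1,G^2$ and a real-analytic rational feedback which globally stabilizes (\ref{crot}) with $r=2$.

(ii) If $n\ge4$ is even and $r=1$, no feedback stabilizes (\ref{crot}). $\Box$
\end{theorem}

\section{Proofs of Theorems~\ref{lower} and~\ref{odd}}

\subsection{Complex structures in linear subspaces}

\begin{proposition}\label{cs}
Let $m\ne3,5$. Every linear subspace of $so(2m)$ of codimension less than $2m-1$ contains a complex structure. $\Box$
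\end{proposition}

The subspace $\{X:Xe_1=0\}$ shows that the bound is sharp. We combine Morse theory of height functions on adjoint orbits \cite{Bo} with a device of Agrachev for systems of quadratic equations (see \cite{AL}), namely projecting an incidence set to the sphere of multipliers.

Write $\mathcal J=\mathcal J_{2m}$ and $d=m(m-1)$. Cohomology is \v Cech cohomology with coefficients in $\mathbb Z_2$.

\begin{lemma}\label{caps}
Let $m\ne3,5$, $N\in so(2m)$, $c>0$, and $h(J)=(N,J)$. The set $\{J\in\mathcal J:h(J)\ge c\}$ has no cohomology in degrees above $d-2(m-1)$.
\end{lemma}

\begin{proof}
Suppose first that $N$ is generic, so that in some orthonormal basis $N=\sum\nu_i\Theta_i$ with $\nu_1>\dots>\nu_m>0$, and that $c$ is a regular value of $h$. The critical points of $h$ are the complex structures commuting with $N$, namely $J=\sum\varepsilon_i\Theta_i$ with $\varepsilon_i=\pm1$.

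For $i<j$, varying such a $J$ on the sum of the $i$-th and $j$-th planes gives a round $2$-sphere in $\mathcal J$. The tangent planes of these spheres form a direct sum decomposition of $T_J\mathcal J$. They are pairwise inequivalent representations of the torus generated by the $\Theta_i$, which preserves $h$. Hence they are orthogonal with respect to the Hessian. On the sphere $(i,j)$ the function $h$ is a nonconstant height function. It has its maximum at $J$ if $\varepsilon_i\nu_i+\varepsilon_j\nu_j>0$, i.e.\ if $\varepsilon_i=1$, and its minimum at $J$ otherwise. Thus $J$ is nondegenerate, of index
\[ 2\sum_{i:\,\varepsilon_i=1}(m-i). \]

Suppose $h(J)=\sum\varepsilon_i\nu_i>0$. By Abel summation some partial sum $\varepsilon_1+\dots+\varepsilon_j$ is positive. The first such $j$ has the form $2k-1\le m$, and exactly $k$ of the first $j$ signs are positive. Therefore
\[ \sum_{i:\,\varepsilon_i=1}(m-i)\ \ge\ \sum_{i=k}^{2k-1}(m-i)=m-1+\frac{(k-1)(2m-3k-2)}2. \]
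As $m\ge2k-1$, the last fraction is negative only for $(k,m)=(2,3)$ and $(3,5)$. So every critical point with $h>0$ has index at least $2(m-1)$. By Morse theory for $-h$, the set $\{h\ge c\}$ has the homotopy type of a cell complex of dimension at most $d-2(m-1)$.

For arbitrary $N$ and $c>0$ put $\delta_j=8^{-j}c$, $j\ge1$. Choose generic height functions $h_j$ with $|h_j-h|\le\delta_j$ on $\mathcal J$, and regular values $c_j\in(c-3\delta_j,c-2\delta_j)$. The compact sets $\{h_j\ge c_j\}$ decrease to $\{h\ge c\}$. The claim follows from the continuity of \v Cech cohomology.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{cs}]
We use a standard consequence of the Leray spectral sequence \cite[Ch.~IV]{Bre}. If a compact metric space $E$ maps continuously to a closed manifold of dimension $b$, and no fibre has cohomology above degree $q$, then $E$ has none above degree $b+q$.

Let $f:so(2m)\to\R^r$ be a linear map without zeros on $\mathcal J$. Put $c=\min_{\mathcal J}|f|>0$ and
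\[ E=\{(p,J)\in S^{r-1}\times\mathcal J:\ p\cdot f(J)\ge c\}. \]
The projection $E\to\mathcal J$ has the section $J\mapsto(f(J)/|f(J)|,J)$. Hence $H^d(\mathcal J)\ne0$ injects into $H^d(E)$. Lemma~\ref{caps} applies to every fibre of $E\to S^{r-1}$. Consequently $d\le(r-1)+d-2(m-1)$, that is, $r\ge2m-1$.
\end{proof}

\subsection{Linear and dissipative feedback}

Every subspace $K\subset so(n)$ of codimension less than $\rho(n)$ contains a line of steady states. For $m\ne3,5$ this follows from Proposition~\ref{cs}, applied to $K\cap so(2m)$. For $m=3$ (resp.\ $m=5$) consider the matrices $\diag(A,B)\in so(2m)$, where $A$ is left multiplication by an imaginary quaternion (resp.\ octonion) and $B\in so(2)$. They form a linear space of steady states of dimension $4$ (resp.\ $8$), which must meet $K$ in a line at least.

For a linear feedback take $K=\ker u$. For a dissipative one let $U$ be the span of the $G^i$, let $K$ be its $\langle\cdot,\cdot\rangle$-orthogonal complement, and put $F=\sum u_iG^i$. For $\Omega\in K$, $Y\in U$ and $s>0$, dissipativity at $\Omega+sY$ reads $\langle F(\Omega+sY),Y\rangle\le0$. Taking $Y=F(\Omega)$ and letting $s\to0$ gives $F(\Omega)=0$.

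In both cases the torque vanishes on $K$, and $K$ has codimension at most $r$. This proves Theorem~\ref{lower}.

\subsection{Odd feedback}

Let $S=-S$ be a set of nonzero matrices. A \emph{$k$-family} in $S$ is a closed $(k-1)$-manifold $P$ with a free involution $\tau$ and an equivariant map $P\to S$, such that the class $a\in H^1(P/\tau)$ of the double cover satisfies $a^{k-1}\ne0$. For $r<k$, every odd continuous map $S\to\R^r$ has a zero on the image of $P$. Otherwise $a$ would be induced from $\R P^{r-1}$, giving $a^r=0$.

From a $k$-family $P$ and a $k'$-family $P'$ form the quotient $P''$ of $P\times P'\times\{c^2+s^2=1\}$ by the identifications
\[ (p,p',c,s)\sim(\tau p,p',-c,s)\sim(p,\tau'p',c,-s), \]
with the involution $(c,s)\mapsto(-c,-s)$. Its orbit space is the projectivization of the sum of the line bundles with classes $a,a'$ over $P/\tau\times P'/\tau'$. By the projective bundle formula, the power $(a'')^{k+k'-1}$ pushes forward to
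\[ \sum_{i+j=k+k'-2}a^i(a')^j=a^{k-1}(a')^{k'-1}\ne0. \]
So any equivariant map defined on $P''$ gives a $(k+k')$-family.

We apply this to the following maps, the first of which is a form of Pfister's doubling formula \cite{Pf}:
\[
\begin{pmatrix}cA&sB\\ sB&-cBA^TB\end{pmatrix},\qquad
\begin{pmatrix}cJ&sB\\-sB^T&-cB^TJB\end{pmatrix},\qquad
\begin{pmatrix}cX&0\\0&sX'\end{pmatrix}.
\]
Each respects the identifications and is odd in $(c,s)$. The first takes $A,B\in O(l)$ to $O(2l)$. The second takes $J\in\mathcal J_l$, $B\in O(l)$ to $\mathcal J_{2l}$. The third takes two nonzero steady states to a nonzero steady state.

The two-point sets $O(1)$ and $\mathcal J_2$ are $1$-families. By induction there are a $2^j$-family in $O(2^j)$ and a $(2^j-1)$-family in $\mathcal J_{2^j}$. The binary expansion of $2m$ then yields a $(2m-\alpha(m))$-family of nonzero steady states in $so(n)$. Scaling this family, we see that an odd feedback with $r<2m-\alpha(m)$ vanishes at nonzero steady states arbitrarily close to the origin. This proves Theorem~\ref{odd}.

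\section{Proof of Theorem~\ref{upper}}

\subsection{Damping at one point of the body}

We use the method of Jurdjevic and Quinn \cite{JQ}. Suppose that a subspace $K\subset so(n)$ of codimension $r$ contains no nonzero free trajectory, and let the $G^i$ be a basis of its $\langle\cdot,\cdot\rangle$-orthogonal complement. Both feedbacks of Theorem~\ref{upper} vanish on $K$ and strictly decrease the energy off $K$. By LaSalle's principle they are globally stabilizing. It remains to find $K$.

Let $e=e_1$, and let $f$ be a unit vector with $f_1=0$ and $f_j\ne0$ for $j>1$. Let $\Pi$ be the plane spanned by $e$ and $f$. The vector $v=e+f$ has no zero coordinate. Put
\[
K=\{\Omega:\Omega v=0\}\quad(n\text{ even}),\qquad K=\{\Omega:\Omega v\in\Pi\}\quad(n\text{ odd}).
\]
In both cases the codimension is $2m-1$. The corresponding directions are $\mathcal I_C^{-1}(xv^T-vx^T)$, with $x\perp v$ or $x\perp\Pi$ respectively. They are produced by forces $x$ applied at the point $v$.

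\begin{proposition}\label{notraj}
The subspace $K$ contains no nonzero free trajectory. $\Box$
\end{proposition}

Suppose it does. Then $K\setminus\{0\}$ contains a minimal compact invariant set $\Lambda$ of (\ref{free}). It carries an invariant probability measure $\mu$, whose support is all of $\Lambda$ by minimality. Invariance gives $\int Q\,d\mu=0$, so the matrix
\[ D=\int\Omega^2\,d\mu \]
is diagonal. Also $\tr D<0$. For even $n$ we have $Dv=0$, hence $D=0$, a contradiction.

\subsection{Odd dimension and the Lax pair}

Let $n$ be odd, and let $P$ be the orthogonal projection onto $\Pi^\perp$. On $K$ we have $P\Omega e=-P\Omega f$, while the $\Pi$-components of $\Omega e$ and $\Omega f$ are orthogonal. Hence
\[ 0=f^TDe=-\int\Omega e\cdot\Omega f\,d\mu=\int|P\Omega e|^2\,d\mu. \]
So on $\Lambda$ we have $\Omega e=cf$ and $\Omega f=-ce$, with $c=c(\Omega)$. Then $\Omega^2e=-c^2e$, and (\ref{free}) gives $\dot\Omega e=0$. By minimality $c$ is constant on $\Lambda$. Since $\Omega^2v=-c^2v$ and $D$ is diagonal,
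\begin{equation}\label{mean}
D=-c^2\Id,\qquad c\ne0.
\end{equation}

For $\lambda\in\R$ introduce the Hermitian matrices
\[ H_\lambda=\lambda C-i\Omega,\qquad B_\lambda=H_\lambda^2+\Omega^2+c^2\Id=\lambda^2C^2-i\lambda M+c^2\Id. \]

\begin{lemma}\label{pos}
For all $\Omega\in\Lambda$ and $\lambda\in\R$ the matrix $B_\lambda$ is positive semidefinite.
\end{lemma}

\begin{proof}
Follow the free trajectory starting at $\Omega$. The identities $\dot M=[M,\Omega]$ and $[M,C]=-[C^2,\Omega]$ give Manakov's equation $\dot B_\lambda=[B_\lambda,iH_\lambda]$. Let $\psi(t)\in\mathbb C^n$ solve $\dot\psi=-iH_\lambda\psi$, with $\psi(0)$ an eigenvector of $B_\lambda(0)$ with eigenvalue $\kappa<0$. Then $|\psi|$ is constant, $B_\lambda\psi=\kappa\psi$ for all $t$, and
\[ \ddot\psi=-\dot\Omega\psi-H_\lambda^2\psi=(\Omega^2+c^2\Id-\dot\Omega)\psi-\kappa\psi. \]
The first rows of $\Omega^2+c^2\Id$ and of $\dot\Omega$ vanish, so $\ddot\psi_1=-\kappa\psi_1$. As $\psi_1$ is bounded on $\R$ and $\kappa<0$, we get $\psi_1\equiv0$. Now $\dot\psi_1=cf^T\psi-i\lambda I_1\psi_1$ gives $f^T\psi\equiv0$, and so $v^T\psi\equiv0$.

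The conditions $v^T\psi^{(k)}(0)=0$, $0\le k<n$, form a square linear system for $\psi(0)\ne0$. Its $k$-th row is a polynomial in $\lambda$ with leading term $(-i\lambda)^kv^TC^k$. The vectors $v,Cv,\dots,C^{n-1}v$ are independent, so the determinant is a nonzero polynomial in $\lambda$. Thus $B_\lambda(0)$ can have a negative eigenvalue for only finitely many $\lambda$. By continuity it never has one.
\end{proof}

Fix $\Omega\in\Lambda$. Let $z_k$ be an orthonormal eigenbasis of the Hermitian matrix $iC^{-1/2}\Omega C^{-1/2}$, with eigenvalues $\lambda_k$. The vectors $\phi_k=C^{-1/2}z_k$ satisfy $H_{\lambda_k}\phi_k=0$. By Lemma~\ref{pos},
\[ \phi_k^*(\Omega^2+c^2\Id)\phi_k\ge0,\qquad k=1,\dots,n. \]
Since $n$ is odd, some $\lambda_k$ is zero. For this $k$ we have $\Omega\phi_k=0$, and the inequality is strict. Summing and using $\sum\phi_k\phi_k^*=C^{-1}$, we obtain $\tr\big(C^{-1}(\Omega^2+c^2\Id)\big)>0$ everywhere on $\Lambda$. By (\ref{mean}) this function has mean zero. The contradiction proves Proposition~\ref{notraj}.

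\subsection{Dimension six}

We look for $K$ among the kernels of linear maps $\ell:so(6)\to\R^4$. These maps form a space of dimension $60$.

\emph{Steady states.} Split $\R^6=\R^4\oplus\R^2$. Let $K_0$ consist of the matrices whose $4\times4$ diagonal block lies in $so(3)_+$ and whose $2\times2$ diagonal block vanishes. It has codimension $4$. A complex structure in $K_0$ would map $\R^2$ into $\R^4$, so its $4\times4$ block would have rank $2$. This is impossible in $so(3)_+$. By compactness, $\ker\ell$ misses $\mathcal J_6$ for all $\ell$ in a nonempty open set.

By Section~\ref{sec:ef}, the steady states which are not multiples of complex structures lie in finitely many subspaces of dimension at most $4$. A generic $\ell$ is injective on each of these. So there is a nonempty open set $\mathcal U$ of surjective maps $\ell$ whose kernels contain no nonzero steady state.

\emph{Trajectories of small span.} Let $\delta(\Omega)$ be the dimension of the linear span of the free trajectory through $\Omega\ne0$. By analyticity it is the rank of the family of time derivatives $\Omega^{(k)}$, which are polynomials in $\Omega$. Hence the sets $\{\delta\le j\}\cup\{0\}$ are algebraic.

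If $\delta(\Omega)\le2$, the span $V$ contains a nonzero steady state. For $\delta=1$ this follows from conservation of energy. For $\delta=2$, the quadratic map $Q$ sends infinitely many lines of $V$ into $V$, so $Q(V)\subset V$. Then $Q$ is an even tangent field on the energy ellipse of $V$, and such a field has a zero.

We claim that $\dim\{\delta\le3\}\le13$. Otherwise some nonconstant polynomial $p$ divides all $4\times4$ minors of the $15\times4$ matrix $(\Omega,\Omega^{(1)},\Omega^{(2)},\Omega^{(3)})$. Give the variable $\Omega_{ij}$, $i<j$, the weight $j-i$. The monomials of $\Omega^{(k)}_{ij}$ correspond to walks of length $k+1$ from $i$ to $j$. They have weight at least $j-i$, with equality exactly for increasing walks. Each increasing walk occurs with a nonzero coefficient of sign $(-1)^k$, because $T_{ab}<0$ for $a<b$.

For $s\in\{1,\dots,6\}$ let $i_0<\dots<i_4$ be the remaining indices. Take the minor with rows $(i_0,i_1),\dots,(i_0,i_4)$, and let $p_s$ be its part of the least possible weight $\sum(i_k-i_0)$. Let $X_s\in so(6)$ have entries $1$ at the places $(i_k,i_{k+1})$ and zeros elsewhere above the diagonal. Then $p_s(X_s)$ is the determinant of an invertible diagonal matrix.

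It follows that $p$ divides a nonzero homogeneous polynomial, so it is homogeneous and its part $\bar p$ of lowest weight is nonconstant. Moreover $\bar p$ divides each $p_s$, so $\bar p(X_s)\ne0$ for every $s$. But $p_6$ is a triangular determinant, equal to a monomial in $\Omega_{12},\Omega_{23},\Omega_{34},\Omega_{45}$. Hence some $\Omega_{s,s+1}$ divides $\bar p$, and $\bar p(X_s)=0$. This proves the claim.

\emph{Counting dimensions.} Consider the semialgebraic set of pairs $(\Omega,\ell)$ such that $\delta(\Omega)\ge3$ and $\ell$ vanishes on the trajectory of $\Omega$. For fixed $\Omega$ this imposes $4\delta(\Omega)$ independent conditions on $\ell$. So the set has dimension at most $\max(13+48,\,15+44)=61$. Its nonempty fibres over the space of maps $\ell$ have dimension at least $2$, since they contain the cone over a nonconstant trajectory. Its projection therefore has dimension at most $59$. For $\ell\in\mathcal U$ outside this projection, $K=\ker\ell$ contains no nonzero free trajectory. Theorem~\ref{upper} is proved.

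\section{Proof of Theorem~\ref{two}}

\subsection{A cyclic direction}

Let $L_X$ be the differential of $Q$ at $X$, so that $(L_XY)_{ij}=T_{ij}(XY+YX)_{ij}$. In \cite{Sa,BS} such operators are used at steady states. We need one at a non-steady point.

\begin{proposition}\label{cyc}
There is an $X\in so(n)$ which is a cyclic vector of $L_X$. $\Box$
\end{proposition}

\begin{proof}
We use induction, starting from the trivial case $so(2)$. Write elements of $so(n)$ as pairs $(Y,y)$, where $Y\in so(n-1)$ and $y\in\R^{n-1}$ is the upper part of the last column. The matrix $\Delta=\diag(T_{1n},\dots,T_{n-1,n})$ is negative definite. Consider the point $(X,\epsilon\xi)$ and divide the second component of all vectors by $\epsilon$. The point becomes $(X,\xi)$, and as $\epsilon\to0$ the differential of $Q$ there tends to
\[ \hat L(Y,y)=(L_XY,\ \Delta Xy+\Delta Y\xi). \]
Cyclicity is an open condition, so it suffices to make $(X,\xi)$ cyclic for $\hat L$. We choose $X\in so(n-1)$ with three properties.
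\begin{itemize}
\item[(a)] $X$ is cyclic for $L_X$.
\item[(b)] $\Delta X$ has simple spectrum. Each of its nonzero eigenvalues $\sigma$ lies outside the spectrum of $L_X$, and the corresponding left eigenvector $\eta$ satisfies $\eta(\Id+\Delta R_\sigma)\ne0$, where $R_\sigma=(\sigma-L_X)^{-1}X$.
\item[(c)] If $n-1$ is odd, $L_X$ is invertible.
\end{itemize}
Each condition is Zariski open; in (b) one eliminates $\sigma$, which is a root of a monic polynomial. So it is enough to satisfy them separately. Condition (a) is the induction hypothesis.

For (b) take $X=\sum\omega_k\Theta_k$ with generic $\omega_k$. The nonzero eigenvalues of $\Delta X$ are $\pm\sigma_k$, where $\sigma_k=i\omega_k(T_{2k-1,n}T_{2k,n})^{1/2}$. The operator $L_X$ annihilates all $\Theta_k$. It preserves each block of entries joining two of the planes, and, for odd $n-1$, each block joining a plane with the index $n-1$.

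If a block involves a plane $l\ne k$, then $\pm\sigma_k$ is generically not an eigenvalue on it. Indeed, for $X=\Theta_l$ we have $\sigma_k=0$, while $L_X$ is invertible on that block. On the block joining the plane $k$ with $n-1$, the eigenvalues are $\pm i\omega_k(T_{2k-1,n-1}T_{2k,n-1})^{1/2}$, which are smaller in modulus than $\sigma_k$. Finally $R_\sigma=X/\sigma$, so $\eta(\Id+\Delta R_\sigma)=2\eta$.

For (c) take $X=S-S^{-1}$, where $S$ is the cyclic shift of $\R^{n-1}$. Its eigenvectors are $z_a=(\zeta^{aj})_j$, with $\zeta=e^{2\pi i/(n-1)}$, and its eigenvalues $\theta_a$ are distinct because $n-1$ is odd. If $L_XY=0$, then $XY+YX=\diag(d_j)$, and
\[ \sum_jd_j\zeta^{(a+b)j}=(\theta_b-\theta_a)\,z_a^TYz_b. \]
Taking $a=b$ shows that all $d_j$ vanish, as $2a$ runs through all residues. Then $z_a^TYz_b=0$ for $a\ne b$, and the skew-symmetric matrix $Y$ is zero.

Now fix a real $X$ satisfying (a)--(c). The matrix $\Delta X$ is similar to a skew-symmetric one and has simple spectrum, so it has the eigenvalue $0$ only for odd $n-1$. In that case $R_0$ exists by (c), and $\eta$ can be taken real. As $R_0$ is skew-symmetric, $\eta(\Id+\Delta R_0)\Delta\eta^T=\eta\Delta\eta^T\ne0$. Thus we can choose a real $\xi$ with $\eta(\Id+\Delta R_\sigma)\xi\ne0$ for every eigenvalue $\sigma$ of $\Delta X$.

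Let $(\beta,\eta)$ be a left eigenvector of $\hat L$ with eigenvalue $\sigma$. If $\eta=0$, then $\beta(X)\ne0$ by (a). Otherwise $\eta\Delta X=\sigma\eta$ and $\beta((\sigma-L_X)Y)=\eta\Delta Y\xi$ for all $Y$. Hence $\beta(X)+\eta\xi=\eta(\Id+\Delta R_\sigma)\xi\ne0$. No left eigenvector annihilates $(X,\xi)$, so this vector is cyclic.
\end{proof}

\subsection{Feedback with two torques}

Take $G^1=X$ from Proposition~\ref{cyc} and $G^2=Q(X)=\frac12L_XX$. Let $W$ be a complement of $\R X$ containing $G^2$, and let $\pi$ be the projection onto $W$ along $X$. For $\Omega=wX+y$ with $y\in W$,
\[ \dot y=w\,\pi L_Xy+\pi Q(y)+(w^2+u_2)G^2, \]
while $\dot w$ can be prescribed at will by means of $u_1$.

If $W'\subset W$ contains $G^2$ and is invariant under $\pi L_X$, then $\R X+W'$ is invariant under $L_X$, so $W'=W$. By pole placement there is a linear form $k$ on $W$ such that $A=\pi L_X|_W+G^2k$ has its spectrum in the open left half-plane. Choose a scalar product on $W$ and $\gamma>0$ with $a(y):=-y\cdot Ay\ge\gamma|y|^2$. Multiplying the scalar product by a large constant, we also achieve $|y\cdot\pi Q(y)|\le\gamma|y|^3/8$.

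Put $R=(w^2+|y|^2)^{1/2}$ and $\varphi=R^2/(1+R^2)\le R/2$. Set $u_2=wk(y)-w^2$, and choose $u_1$ so that the closed-loop system is
\[ \dot y=wAy+\pi Q(y),\qquad \dot w=a(y)-\gamma\varphi w. \]
This feedback is rational and has no real poles. The function $V=R-w/2$ is positive definite, proper, and smooth off the origin, and
\[
\dot V=\frac{y\cdot\pi Q(y)}R-\frac{a(y)}2+\gamma\varphi\,\frac{w(R/2-w)}R .
\]
The first two terms add up to at most $-3\gamma|y|^2/8$. The last term is positive only for $0<w<R/2$, where it is at most $\gamma R^2/32\le\gamma|y|^2/24$. It is negative when $y=0$, $w\ne0$. Hence $\dot V<0$ off the origin, which proves (i).

\subsection{One torque in even dimension}

If the origin of $\R^N$ is asymptotically stable for a continuous vector field $F$, then it is an isolated zero, and $F/|F|$ has degree $(-1)^N$ on small spheres; see \cite[\S52]{KZ} and \cite[Ch.~11]{Co}. Suppose that $F=Q+Gu$ is such a field, with $n=2m\ge4$. Clearly $G\ne0$. We claim that the cone
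\[ Z=\{\Omega\ne0:Q(\Omega)\in\R G\} \]
is connected.

By the normal form of a skew-symmetric matrix of even size, each $\Omega\in Z$ equals $JS$, where $S=(-\Omega^2)^{1/2}$ and $J\in\mathcal J_n$ commutes with $S$. The path
\[ \Omega_t=J\big((1-t)S^2+t\,\Id\big)^{1/2},\qquad 0\le t\le1, \]
satisfies $Q(\Omega_t)=(1-t)Q(\Omega)$, and so joins $\Omega$ to $J$ within $Z$. The two components of $\mathcal J_n\subset Z$ are joined by the nonzero steady states $t\Theta_1+\Theta_2+\dots+\Theta_m$, $|t|\le1$. This proves the claim.

On a small sphere, $F$ is parallel to $G$ exactly at the points of $Z$. These form a connected set on which $F$ does not vanish. Hence $F/|F|$ omits one of the values $\pm G/|G|$ and has degree zero. This contradiction proves (ii).

\section{Concluding remarks}

1. Theorem~\ref{upper} has the structural stability sought in \cite{Sa}. If subspaces $K_j\to K$ contain free trajectories of unit energy, then so does $K$. Hence the feedbacks of that theorem remain globally stabilizing after a small perturbation of all the directions $G^i$.

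2. The proof of Theorem~\ref{lower} also bounds the number of sensors. Suppose a feedback, possibly time-dependent, reads fewer than $\rho(n)$ linear functions of $\Omega$ and applies no torque while they vanish. Then it leaves a line of equilibria, however many torques it commands. Likewise, if the damping $-\nu\Omega$ of \cite{Sa} is replaced by a linear operator of rank less than $\rho(n)$, some rotations never decay.

3. Three questions are left open. We do not know which of the two possible values is correct for linear feedback when $n=7,10,11$. For odd feedback, Theorems~\ref{upper} and~\ref{odd} in general leave a gap of $\alpha(m)-1$. Finally, for odd $n\ge5$ we do not know whether one torque suffices for some continuous feedback.

\end{document}
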